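# Can One Markov Logic Network Stand In for All of Them?

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. showed that Markov Logic Networks (MLNs) can tell apart entities that graph neural networks cannot. Their general separating formula is tailored to the knowledge base and may be as large as it. We show that no tailoring is needed. For every finite vocabulary there is a single MLN, with quantifier-free formulae, unit weights and finitely many auxiliary predicates, that is *universal*: two queries, on open-world knowledge bases of any sizes, have the same exact marginal under it only if they have the same marginal under every MLN. On fully observed graphs with a unary query, an explicit six-variable MLN with irrational weights separates all automorphism orbits. For vocabularies of arity at most two, three variables and binary auxiliary predicates suffice once polynomially many marked spare entities are added. With or without spare entities, neither two variables nor unary auxiliary predicates suffice in general.

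## 1 Introduction

Scalable inference in a Markov Logic Network [2] depends on sharing work between queries that have the same posterior. A graph neural network (GNN) does this implicitly, since entities with equal embeddings receive equal predictions. Zhang et al. [1] asked when such sharing is safe. Their Theorem 2 states that two latent facts of one predicate have the same posterior in every MLN exactly when an automorphism of the knowledge base maps one argument tuple to the other. Their notion of "same posterior" includes joint distributions with other facts.

To separate two facts, their proof copies a large part of the knowledge base into a formula. In applications, however, the rules are fixed while the knowledge base grows, and predictions are single marginals. One could therefore hope that each fixed rule set sees only part of the isomorphism type of a query.

In this paper we rule out that hope, by exchanging the order of the quantifiers.

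1. **One MLN makes every distinction that any MLN makes** (Theorem 1). It depends only on the vocabulary. It works under arbitrary partial observations and across different knowledge bases.
2. **Six variables suffice to separate orbits** in fully observed graphs with a unary query (Theorem 2). Here the rules are explicit.
3. **With spare entities, the threshold is three variables and binary auxiliary predicates.** These suffice for vocabularies of arity at most two (Theorem 3). Neither number can be lowered, even for graphs (Theorem 4).

Our constructions use auxiliary predicates, which are never observed. The formula of [1] needs none, but Theorem 4 shows that a fixed rule set cannot avoid them. All results concern exact marginals, and the gaps may be exponentially small. We make no claim about constant-error inference or mean field optima.

**Related work.** That automorphisms force equal marginals underlies lifted inference [3]. The closest converse we know is that of [1]. Kuželka [4] obtains all count distributions from fixed formulae, using vectors of complex weights that depend on the domain. Beame et al. [6] simulate counting machines with three variables, and Theorem 3 is in that spirit.

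Kuang et al. [5] relate first-order model counting to graph polynomials, where the search for complete invariants has a long history [7]. Completeness is easy in second-order logic, which can say that a labelling is lexicographically least. An MLN can only sum over labellings. We know of no earlier fixed MLN shown to be complete, even for fully observed graphs.

The proof of Theorem 1 uses isolation [9], the randomized simulation and modulus amplification of Toda and of Toda and Ogiwara [10, 11], Kannan's device of taking the first good object [12], and the logical description of #P [13]. Theorem 4 combines the switching argument of Fagin, Stockmeyer and Vardi [14] with a parity twist in the style of [15]. Its pairwise case is a rooted, directed counterpart of a conjecture of Markström [8]. Here it serves to show that Theorem 3 is tight.

## 2 Knowledge Bases, Queries and MLNs

**Knowledge base.** Fix a finite nonempty vocabulary $\mathcal R$. All predicates have positive arity. On the entities $[M]$ there are $n=n(M)$ ground atoms. A *world* is a vector $G\in\{0,1\}^n$, and a *knowledge base* is a vector $K\in\{0,1,?\}^n$. We write $G\models K$ if $G$ agrees with every observed entry of $K$. Permutations $\pi\in S_M$ act by relabelling entities.

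A *query* $(K,X)$ consists of a knowledge base and one of its unobserved atoms. Let $K^v$ be $K$ with the further observation $X=v$. A *graph knowledge base* has vocabulary $\{E,Q\}$, with $E$ binary and fully observed, and $Q$ unary and entirely unobserved.

**Markov Logic Networks.** An MLN $\Phi$ is a finite list of quantifier-free formulae, without constants or equality, each with a real weight. The formulae may contain auxiliary predicates outside $\mathcal R$. Every assignment of entities to a formula's variables is a grounding.

The *score* of a truth assignment to all atoms is the weighted number of true groundings. Let $Z_\Phi(K)$ be the sum of $\exp(\text{score})$ over the truth assignments extending $K$. The posterior of a query is
$$P_\Phi(X\mid K)=\frac{Z_\Phi(K^1)}{Z_\Phi(K)}.$$

**Definition 2.1 (Universal MLN).** Two queries over $\mathcal R$ are **equivalent** if every MLN gives them the same posterior. An MLN is **universal** if it gives different posteriors to any two inequivalent queries.

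Thus the posterior of a query in a universal MLN determines its posterior in every other MLN.

## 3 Challenges for a Fixed Rule Set

**Labellings are averaged.** An MLN can guess a linear order and then read the world as a string. Its partition function adds up the results over all $M!$ orders, and sums over different isomorphism classes may collide.

**Missing facts cannot be tested.** A formula sees a completed world and does not know which atoms were observed. As a result, equivalence can be coarser than isomorphism. Take three entities $a,b,c$ and the single observation $E(b,c)=1$. No automorphism maps $(a,b)$ to $(c,a)$. Yet adding either $E(a,b)=1$ or $E(c,a)=1$ gives an observed directed path with two edges, so the two queries are equivalent. This does not conflict with the joint notion used in [1].

A canonical form for completed worlds is therefore not enough by itself. We need one weighting of worlds whose *sums* avoid every avoidable collision, and a fixed list of rules must generate this weighting for all $M$.

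## 4 Is One MLN Expressive Enough?

The proofs for this section are in Appendix A.

### 4.1 One MLN is universal in the open world

**Theorem 1.** *For every vocabulary $\mathcal R$ there are an MLN $U$, with auxiliary predicates and all weights equal to $1$, and a constant $C$ with the following property. If $(K,X)$ and $(K',X')$ are inequivalent queries on $M\le M'$ entities, then*
$$|P_U(X\mid K)-P_U(X'\mid K')|\ \ge\ 2^{-CM^C}.$$
*In particular, $U$ is universal.*

Each possible collision of two partition functions is a hyperplane in the space of weightings. The main step, Lemma 3, constructs a counting function outside all these hyperplanes. We then turn this function into rules.

**Corollary.** *For graph knowledge bases, $P_U(Q(a)\mid K)=P_U(Q(a')\mid K')$ if and only if the rooted digraphs $(K,a)$ and $(K',a')$ are isomorphic.*

Consider an isomorphism-invariant embedding from which a shared decoder recovers the exact posteriors of $U$. By the corollary, the embedding is a complete invariant of rooted digraphs. No GNN bounded by a fixed order of the Weisfeiler–Leman test has this property [15].

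*Remark.* Exponentially small gaps are unavoidable in Theorem 1. The corollary gives at least $2^{M^2}/M!$ inequivalent queries on $M$ entities. In any MLN, two of them have posteriors within $2^{-\Omega(M^2)}$.

### 4.2 Six variables separate the orbits of a graph

The MLN of Theorem 1 encodes a counting machine, and we do not estimate its size. For graph knowledge bases there is a short, direct construction.

**Theorem 2.** *There is an explicit MLN $\Phi_6$, with auxiliary predicates, at most six variables per formula and weights in $\{1,\sqrt2,\sqrt3,\sqrt5,\sqrt7\}$, such that in every graph knowledge base $K$,*
$$P_{\Phi_6}(Q(a)\mid K)=P_{\Phi_6}(Q(b)\mid K)$$
*if and only if an automorphism of $K$ maps $a$ to $b$.*

The number of labellings is nonzero modulo any prime $p>M$. We select an adjacency matrix bit by bit, keeping the number of matching labellings nonzero modulo $p$. Fermat's little theorem makes this selection a polynomial in counts, which an MLN can express.

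## 5 How Simple Can the Rules Be?

To *add spare entities* to $K$, we add fresh entities and a fully observed unary predicate $\mathrm{New}$ that holds exactly on them. Every $\mathcal R$-atom involving a spare entity is observed to be false. Let $K^{+k}$ be the result of adding $M^k$ spare entities.

**Theorem 3.** *Suppose all predicates of $\mathcal R$ have arity at most two. There are an integer $k$ and an MLN $U_3$, with unit weights, at most three variables per formula and auxiliary predicates of arity at most two, such that*
$$P_{U_3}(X\mid K^{+k})=P_{U_3}(X'\mid K'^{+k})$$
*if and only if $(K,X)$ and $(K',X')$ are equivalent.*

**Theorem 4.** *Let $\Phi$ be an MLN over $\{E,Q,\mathrm{New}\}$ with arbitrary real weights. Suppose that every formula has at most two variables, or that every auxiliary predicate is unary. Then there is a graph knowledge base with entities $a,b$ in different orbits such that $Q(a)$ and $Q(b)$ have the same posterior under $\Phi$ after adding any number of spare entities, including zero.*

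The two queries in Theorem 4 are inequivalent by Theorem 2. Hence neither the three variables nor the arity two in Theorem 3 can be reduced. Theorem 3 is proved in Appendix A and Theorem 4 in Appendix B.

## 6 Conclusion

For exact marginals, fixing the rules does not remove the isomorphism obstacle identified in [1]: a single rule set already makes all possible distinctions. With spare entities, we have determined the number of variables and the auxiliary arity that this takes. Without them, the least number of variables that separates the orbits of all graph knowledge bases lies between three and six. We leave its value open.

# Appendix

## A Proofs of Theorems 1–3

We use three published results.

- **Closure of GapP [16].** GapP is the class of differences of #P functions. It contains the polynomial-time integer functions. It is closed under subtraction, polynomial-time substitution, sums over all strings of polynomial length, and uniform products of polynomially many factors.
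- **Logical description of #P [13].** For each #P function on ordered finite structures there is a first-order formula $\varphi(\bar T,\bar z)$ such that the function counts the choices of relations $\bar T$ and elements $\bar z$ satisfying $\varphi$. (The finitely many one-element structures can be hard-wired.)
- **Lindemann–Weierstrass [17].** The exponentials of algebraic numbers that are linearly independent over $\mathbb Q$ are algebraically independent.

### A.1 From counting functions to rules

A *constraint* is a sentence of one of the forms
$$\forall\bar x\ \alpha(\bar x),\qquad\qquad \forall\bar x\,\big(\gamma(\bar x)\to\exists!y\ \beta(\bar x,y)\big).$$
Here $\bar x$ is nonempty, and $\alpha,\beta,\gamma$ have no quantifiers, constants or equality. An unused variable can always be made to occur by conjoining a tautology.

**Lemma 1.** *For every finite set of constraints there is a unit-weight MLN whose score is a constant depending on the domain size, minus a nonnegative integer penalty. The penalty vanishes exactly on the models of the constraints. The two kinds of constraint require $|\bar x|$ and $|\bar x|+2$ variables, respectively.*

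*Proof.* For the first kind, use $\alpha$. For the second, use $\neg\gamma(\bar x)$, two copies of $\gamma(\bar x)\wedge\beta(\bar x,y)$, and $\neg(\gamma(\bar x)\wedge\beta(\bar x,y)\wedge\beta(\bar x,y'))$. Fix $\bar x$, and let $d$ be the number of $y$ satisfying $\beta$. On $M$ entities the contribution of $\bar x$ is
$$(1-\gamma)+2\gamma d+(M^2-\gamma d^2)=M^2+1-\gamma(d-1)^2.\qquad\square$$

The constraints $\forall x\,\mathrm{Eq}(x,x)$ and $\forall x\exists!y\,\mathrm{Eq}(x,y)$ force an auxiliary predicate to be equality. The axioms of a strict linear order $<$ are then constraints with at most three variables.

**Lemma 2.** *Let $F$ be a #P function of worlds. There is a finite set of constraints such that, for every $K$, the number of its models extending $K$ is*
$$\sum_{G\models K}\ \sum_{\pi\in S_M}F(\pi G).$$

*Proof.* Take the formula $\varphi$ from [13]. Make $\mathrm{Eq}$, $<$ and $\bar T$ auxiliary, and replace $\bar z$ by auxiliary unary predicates required to be singletons. This gives a first-order sentence with the required count, since the linear orders correspond to the relabellings $\pi$.

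Write each $\forall$ in this sentence as $\neg\exists\neg$. Take an innermost subformula $\exists y\,\psi(\bar x,y)$, adding a dummy variable if $\bar x$ is empty. Replace it by a fresh atom $H(\bar x)$. With a fresh predicate $W$, add the universal closures of
$$\psi(\bar x,y)\to H(\bar x),\qquad W(\bar x,y)\to\psi(\bar x,y),$$
$$W(\bar x,y)\wedge y'<y\to\neg\psi(\bar x,y'),\qquad H(\bar x)\to\exists!y\,W(\bar x,y).$$
These force $H$ to record whether there is a witness and $W$ to mark the least one. The number of models is therefore unchanged. Repeat until no quantifier is left, and close the remaining formula universally over the dummy variables. $\square$

### A.2 A counting function that avoids all collisions

Write $\langle f,g\rangle=\sum_y f(y)g(y)$. As an input, $M$ is always given in unary.

**Lemma 3.** *Let $\Delta(M,z,y)$ be in GapP, where $z\in\{0,1\}^m$, $y\in\{0,1\}^n$, and $m,n\ge1$ are polynomials in $M$. Put $\Delta_z=\Delta(M,z,\cdot)$. There is a GapP function $F_0(M,y)$ such that, for all $M$ and $z$,*
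$$\Delta_z\ne0\quad\Longrightarrow\quad\langle F_0(M,\cdot),\Delta_z\rangle\neq0.$$

The point is that $F_0$ does not depend on $z$.

*Proof.* **Step 1: isolation.** A *seed* for length $n$ and parameter $t$ is a list of $8t$ affine maps $\mathbb F_2^n\to\mathbb F_2^{n+1}$. Its *tests* are the $8t(n+1)$ indicator functions of the conditions "the first $k$ coordinates of the $i$-th map vanish".

Let $Y\subseteq\{0,1\}^n$ be nonempty. Choose $k\le n+1$ with $u=|Y|2^{-k}\in[1/4,1/2]$. By pairwise independence, the $k$-th test of a random map accepts exactly one point of $Y$ with probability at least $u(1-u)>1/8$. Hence some test of a random seed isolates a point of $Y$ with probability at least $1-2^{-t}$.

**Step 2: quantifiers modulo one prime.** Call a Boolean predicate $L(p,x)$ *tame* if there is a GapP function $g$ such that, for all primes $p$, strings $x$ and $t\ge1$,
$$\Pr_r\big[g(p,x,t,r)\equiv L(p,x)\pmod p\big]\ge1-2^{-t}.$$
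Here $p$ and $t$ are unary, and $r$ is a uniform string of length polynomial in $p+|x|+t$. Surplus random bits may be ignored.

Polynomial-time predicates are tame. If $f$ is in GapP, then "$f\not\equiv0\pmod p$" is tame, using $f^{p-1}$. Tameness is preserved by polynomial-time substitution in $x$. It is preserved by negation, using $1-g$, and by conjunction, using a product with parameter $t+1$.

It is also preserved by existential quantification over strings $y$ of polynomial length $\ell$. Take $g$ for $L(p,x,y)$ with parameter $t+\ell+1$. With probability at least $1-2^{-t-1}$, one string $r$ is correct for all $y$. Take an independent seed for length $\ell$ and parameter $t+1$, and form
$$1-\prod_{\text{tests }h}\Big(1-\sum_y h(y)\,g(p,x,y,t+\ell+1,r)\Big).$$
This is in GapP. For a correct $r$, it is $0$ modulo $p$ if there is no witness, and $1$ modulo $p$ if a test isolates a witness. The total error is at most $2^{-t}$. All of these operations keep the same prime $p$.

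**Step 3: a canonical seed.** Call a seed for length $n$ and parameter $m+1$ *good for $(p,M)$* if
$$\forall z\ \Big[\big(\exists y\ \ \Delta_z(y)\not\equiv0\big)\to\big(\exists\text{ test }h\ \ \langle h,\Delta_z\rangle\not\equiv0\big)\Big],$$
with both congruences modulo $p$. A test that isolates a point in the support of $\Delta_z\bmod p$ satisfies the conclusion. Step 1 and a union bound over the $2^m$ values of $z$ show that a good seed exists.

Let $h_{p,j}$ be the $j$-th test of the lexicographically first good seed. Then $h_{p,j}(y)=1$ says that some seed is good, no earlier seed is good, and its $j$-th test accepts $y$. This uses a constant number of the operations of Step 2. It is therefore a tame predicate of $(p,M,j,y)$.

**Step 4: returning to the integers.** Choose a polynomial $\ell=\ell(M)$ with $\sum_y|\Delta_z(y)|\le2^\ell$ for all $z$. Let $p$ range over the first $\ell+1$ primes, which are polynomially bounded.

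Take $g$ for the predicate $h_{p,j}(y)$, with error $2^{-\ell-1}$ and a common polynomial number $\rho$ of random bits. Let $N_{p,j}(y)$ count the strings $r$ with $g\not\equiv0\pmod p$. Then $|2^{-\rho}N_{p,j}(y)-h_{p,j}(y)|\le2^{-\ell-1}$, and so
$$\big|2^{-\rho}\langle N_{p,j},\Delta_z\rangle-\langle h_{p,j},\Delta_z\rangle\big|\le\tfrac12.\tag{1}$$

Put $\kappa=\rho+\ell+1$ and $A(u)=3u^2-2u^3$. Since $1-A(u)=(1-u)^2(1+2u)$, the map $A$ turns a residue $0$ or $1$ modulo $p^i$ into the same residue modulo $p^{2i}$. Its $\lceil\log_2\kappa\rceil$-fold iterate $A^*$ has polynomial degree, and its coefficients are computable in polynomial time. Thus
$$f_{p,j}(y)=\sum_r A^*\big(g^{p-1}\big)$$
is in GapP, uniformly in $p$ and $j$, and satisfies $f_{p,j}(y)\equiv N_{p,j}(y)\pmod{p^\kappa}$.

Suppose $\Delta_z\ne0$. A nonzero entry has at most $\ell$ prime divisors, so $\Delta_z\not\equiv0$ modulo one of our primes $p$. For some $j$, the number $\langle h_{p,j},\Delta_z\rangle$ is then a nonzero integer. By (1),
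$$0<|\langle N_{p,j},\Delta_z\rangle|\le2^{\rho+\ell}<p^\kappa.$$
It follows that $\langle f_{p,j},\Delta_z\rangle\ne0$.

Finally, list the polynomially many functions $f_{p,j}$ as $f_1,f_2,\dots$. Choose $\Lambda=2^{\mathrm{poly}(M)}$ larger than every $|\langle f_i,\Delta_z\rangle|$, and set $F_0=\sum_i\Lambda^if_i$. If $i$ is the first index with $\langle f_i,\Delta_z\rangle\ne0$, then $\langle F_0,\Delta_z\rangle$ is nonzero modulo $\Lambda^{i+1}$. $\square$

### A.3 Proof of Theorem 1

**Profiles.** If $K$ has $o(K)$ observed atoms, define
$$\nu_K(G)=2^{o(K)}\,\#\{\pi\in S_M:\pi G\models K\}.$$
This is a #P function of $(K,G)$. Its total mass is $T_M=M!\,2^n$ for every $K$. For any function $F$ of worlds,
$$\langle F,\nu_K\rangle=2^{o(K)}\sum_{G\models K}\sum_\pi F(\pi G).\tag{2}$$
For an MLN $\Phi$, the function $\omega(G)=Z_\Phi(G)$ is invariant under relabelling. By (2), the posterior odds of $(K,X)$ are
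$$\frac{Z_\Phi(K^1)}{Z_\Phi(K^0)}=\frac{\langle\omega,\nu_{K^1}\rangle}{\langle\omega,\nu_{K^0}\rangle}.\tag{3}$$
Call $(M,\nu_{K^1},\nu_{K^0})$ the *profile* of the query. Queries with equal profiles are equivalent by (3). We will construct $U$ so that it separates all distinct profiles. This also shows that equivalent queries have equal profiles.

**The weighting.** Apply Lemma 3 to $\Delta_z=\nu_K-\nu_{K'}$, where $z$ encodes two knowledge bases on $[M]$ and invalid codes give zero. For each $M$, the integer $\langle F_0,\nu_K\rangle$ then determines $\nu_K$. Its absolute value is at most $L_M=2^{bM^b}$ for some integer constant $b$.

Set $F=F_0+2^{cM^c}$ and $B_M=2^{cM^c}T_M$. For a large enough integer $c$, the function $F$ is in #P. Indeed, write $F_0=f-g$ with $f,g$ in #P, where $g$ counts accepted strings among $2^u$ candidates. Then
$$F=f+(2^u-g)+(2^{cM^c}-2^u).$$
Since $(M+1)^c-M^c\ge(M+1)^{c-1}$, we can also arrange that
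$$B_M\ge8L_M^2,\qquad B_{M+1}\ge16L_{M+1}B_M\qquad\text{for all }M\ge1.\tag{4}$$

For a query, put $a_v=\langle F_0,\nu_{K^v}\rangle$ and
$$\theta=\frac{\langle F,\nu_{K^1}\rangle}{\langle F,\nu_{K^0}\rangle}=\frac{B_M+a_1}{B_M+a_0}.$$
The least numbers of true atoms in the supports of $\nu_{K^1}$ and $\nu_{K^0}$ differ by one. Hence $a_1\ne a_0$, and
$$\frac1{2B_M}\le|\theta-1|\le\frac{4L_M}{B_M}\le\frac12.\tag{5}$$

**Distinct profiles give distinct ratios.** We claim that queries with distinct profiles and $M\le M'$ satisfy
$$|\theta-\theta'|\ge\frac1{4B_M^2}.\tag{6}$$
If $M<M'$, then (4) and (5) give $|\theta'-1|\le1/(4B_M)$, while $|\theta-1|\ge1/(2B_M)$. This proves (6).

If $M=M'$, then $(a_1,a_0)\ne(a_1',a_0')$. An equality $\theta=\theta'$ would give
$$B_M\big[(a_1-a_0)-(a_1'-a_0')\big]+(a_1a_0'-a_1'a_0)=0.$$
The second term has absolute value at most $2L_M^2<B_M$, so both terms vanish. Put $\delta=a_1-a_0=a_1'-a_0'$, which is nonzero. The second term equals $\delta(a_0'-a_0)$. Hence $a_0=a_0'$ and $a_1=a_1'$, a contradiction. So $\theta$ and $\theta'$ are distinct fractions with denominators at most $2B_M$, and (6) follows.

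**The MLN.** Let $\Psi$ be the constraints that Lemma 2 gives for $F$. Let $N_v$ be the number of models of $\Psi$ extending $K^v$. By (2), these are positive integers with $N_1/N_0=\theta$.

Apply Lemma 1 to $\Psi$. Add $d$ dummy variables to every formula, repeat every formula $d$ times, and call the result $U$. Each penalty is now multiplied by $dM^d$.

Let $n^*(M)$ count all ground atoms, including the auxiliary ones. It is a polynomial that does not depend on $d$. Up to a factor depending only on $M$,
$$Z_U(K^v)=N_v+\varepsilon_v,\qquad0\le\varepsilon_v\le\varepsilon:=2^{n^*(M)}e^{-dM^d}.$$
The odds under $U$ differ from $\theta$ by $|\varepsilon_1-\theta\varepsilon_0|/(N_0+\varepsilon_0)\le2\varepsilon$. Choose $d$ so that $2\varepsilon\le1/(16B_M^2)$ for all $M\ge1$.

By (6), distinct profiles have odds at least $1/(8B_M^2)$ apart. All odds lie in $[0,2]$, where $x\mapsto x/(1+x)$ has derivative at least $1/9$. The posteriors therefore differ by at least $1/(72B_M^2)$, which is at least $2^{-CM^C}$ for a suitable $C$. $\square$

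*Proof of the corollary.* Isomorphic rooted digraphs give equal posteriors. Conversely, equal posteriors under $U$ imply equal profiles. In the support of $\nu_{K^1}$, the worlds with the fewest true atoms are exactly the relabelled copies of the digraph with $Q=\{a\}$. So the profile determines the rooted digraph. $\square$

### A.4 Proof of Theorem 2

Automorphisms preserve posteriors in every MLN, so only the converse needs proof.

**A complete invariant.** Fix a root $a$, and consider the $(M-1)!$ orderings of the entities that begin with $a$. The *code* of an ordering is its adjacency matrix, read row by row.

For a string $x\in\{0,1\}^{M^2}$ and a position $\lambda$, let $c_\lambda(x)$ count the orderings whose code agrees with $x$ before $\lambda$ and has $0$ at $\lambda$. For $0\le m\le2M$ and a position $\mu$, define a polynomial in $s$ by
$$\Gamma_a(m,\mu;s)=\sum_{\text{orderings, with code }x}x_\mu\prod_\lambda\big(c_\lambda(x)^m+s\,x_\lambda\big),$$
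where $0^0=1$.

Take a prime $p$ with $M<p\le2M$, and set $m=p-1$ and $s=-1$. Modulo $p$, the factor at $\lambda$ is nonzero in exactly two cases:

- $c_\lambda(x)\not\equiv0$ and $x_\lambda=0$;
- $c_\lambda(x)\equiv0$ and $x_\lambda=1$.

Since $c_\lambda(x)$ depends only on earlier bits, exactly one string $x^*$ makes all factors nonzero.

Follow the number of orderings matching a growing prefix of $x^*$. It starts at $(M-1)!\not\equiv0$. At each bit it either becomes $c_\lambda(x^*)\not\equiv0$ or decreases by $c_\lambda(x^*)\equiv0$. Thus the number of orderings with code $x^*$ is nonzero modulo $p$. In particular $x^*$ is a code, and
$$\Gamma_a(p-1,\mu;-1)\not\equiv0\pmod p\quad\Longleftrightarrow\quad x^*_\mu=1.$$
Hence the polynomials $\Gamma_a$ determine the rooted digraph.

**The rules.** Use constraints saying that $\mathrm{Eq}$ is equality, that $<$ is a linear order, and that the unary predicates $Q,\mathrm{Row},\mathrm{Col}$ are singletons. Add
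$$Q(x)\to\neg(y<x),\qquad\mathrm{Row}(x)\wedge\mathrm{Col}(y)\to E(x,y),\qquad\mathrm{Skip}(x,y)\to E(x,y).$$

Let $A_1,A_2$ be unconstrained unary predicates. For $h\in\{1,2\}$, call a triple of entities $(i,j,k)$ *$h$-active* if $A_h(k)\wedge\neg\mathrm{Skip}(i,j)$. Introduce five-place predicates $\sigma_h(i,j,k,u,v)$ and $D_h(i,j,k,u,v)$, constrained to be false unless $(i,j,k)$ is $h$-active. For active triples impose the following, where $h,i,j,k$ are suppressed from $\sigma$ and $D$:

1. $\forall u\exists!v\ \sigma(u,v)$ and $\forall v\exists!u\ \sigma(u,v)$.
2. $\sigma(u,v)\to(Q(u)\leftrightarrow Q(v))$.
3. $\sigma(u,u')\to(D(u,v')\leftrightarrow E(u',v'))$.
4. $\sigma(v,v')\wedge\big(u<i\vee(\mathrm{Eq}(u,i)\wedge v<j)\big)\to(D(u,v')\leftrightarrow E(u,v))$.
5. $\sigma(j,v')\to\neg D(i,v')$.

Lemma 1 turns all these constraints into unit-weight formulae with at most six variables. To obtain $\Phi_6$, add the following formulae.

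| Formula | Weight |
|---|---|
| $A_1(x)$, and separately $A_2(x)$ | $\sqrt2$ |
| $\mathrm{Skip}(x,y)$ | $\sqrt3$ |
| $\mathrm{Row}(x)\wedge y<x$ | $\sqrt5$ |
| $\mathrm{Col}(x)\wedge y<x$ | $\sqrt7$ |

**Counting models.** Suppose $Q(a)$ holds, and fix the order $<$, with code $x$. Rules 1 and 2 make $\sigma$ a permutation fixing $a$. Rule 3 determines $D$. Rules 4 and 5 say that the matrix $E(\sigma u,\sigma v)$ agrees with $x$ before the position $\lambda$ of $(i,j)$ and is $0$ there. So each $h$-active triple allows $c_\lambda(x)$ choices, independently of the others.

The value $Z_{\Phi_6}(K^1)$ for the query $Q(a)$ is an integer polynomial in $e,e^{\sqrt2},e^{\sqrt3},e^{\sqrt5},e^{\sqrt7}$. By Lindemann–Weierstrass, the value determines all the coefficients. Extract the terms with zero penalty, with $|A_1|+|A_2|=m$, and with $(\mathrm{Row},\mathrm{Col})$ at position $\mu$. As a polynomial in $s=e^{\sqrt3}$, they give
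$$\binom{2M}{m}\,\Gamma_a(m,\mu;s).$$

The posteriors of $Q(a)$ and $Q(b)$ have the same denominator. If they are equal, then $\Gamma_a=\Gamma_b$, and so an automorphism maps $a$ to $b$. $\square$

### A.5 Proof of Theorem 3

Take the constraints $\Psi$ of Section A.3. Choose $k\ge2$, at least every arity in $\Psi$, so that all constraints can be written in the variables $x_1,\dots,x_k$. In those of the second kind, let $\exists!$ bind $x_k$ and let the other $k-1$ variables be universal.

Each spare entity will represent a $k$-tuple of original entities. Introduce binary predicates $C_i$ and $I_{ij}$ for $i,j\le k$. Introduce a unary predicate $V_\alpha$ for every atomic formula $\alpha$ in $x_1,\dots,x_k$ over the predicates of $\mathcal R$ and $\Psi$. Impose the universal closures of the following.

1. $C_i(t,x)\to\mathrm{New}(t)\wedge\neg\mathrm{New}(x)$, and $\mathrm{New}(t)\to\exists!x\,C_i(t,x)$.
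2. $I_{ij}(t,t')\to\mathrm{New}(t)$, and $C_i(t,x)\to(I_{ij}(t,t')\leftrightarrow C_j(t',x))$.
3. $\mathrm{New}(t)\to\exists!t'\,\bigwedge_i I_{ii}(t,t')$.
4. $V_\alpha(t)\to\mathrm{New}(t)$. Also, for atoms $\alpha=S(x_{i_1},\dots,x_{i_r})$ and $\alpha'=S(x_{j_1},\dots,x_{j_r})$,
$$\bigwedge_{s\le r}I_{i_sj_s}(t,t')\to(V_\alpha(t)\leftrightarrow V_{\alpha'}(t')).$$
5. For binary $S\in\mathcal R$,
$$C_1(t,x)\wedge C_2(t,y)\to(V_{S(x_1,x_2)}(t)\leftrightarrow S(x,y)),$$
and likewise for unary $S\in\mathcal R$.

Rule 1 assigns a tuple to each spare entity. Rule 2 makes $I_{ij}$ record equality of coordinates. Rule 3 makes the assignment injective, and hence bijective, since there are $M^k$ spare entities. Given this bijection, the solutions of rule 4 correspond one-to-one to the interpretations of the old predicates on the original entities. Rule 5 ties these interpretations to the actual $\mathcal R$-atoms.

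For a quantifier-free $\psi$, let $\hat\psi(t)$ be obtained by replacing each atom $\alpha$ with $V_\alpha(t)$. Translate the two kinds of constraint in $\Psi$ as
$$\mathrm{New}(t)\to\hat\alpha(t),\qquad\quad\mathrm{New}(t)\wedge\hat\gamma(t)\to\exists!t'\Big(\hat\beta(t')\wedge\bigwedge_{i<k}I_{ii}(t,t')\Big).$$
The resulting constraints have exactly $(M^k)!\,N_v$ models extending $(K^v)^{+k}$. Those of the first kind have at most three variables, and those of the second kind have one universal variable. Lemma 1 therefore gives a three-variable MLN $U_3$.

The odds of $X$ under $U_3$ are $R_1(1/e)/R_0(1/e)$, where the integer polynomial $R_v$ counts truth assignments by their penalty. We have $R_0(0)>0$ and $R_1(0)/R_0(0)=\theta$. If two queries have equal odds, then $R_1R_0'=R_1'R_0$ as polynomials, because $e$ is transcendental. Comparing constant terms gives $\theta=\theta'$. By (6) the profiles agree, so the queries are equivalent.

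Conversely, equivalent queries have equal profiles. The function $\omega(G)=Z_{U_3}(G^{+k})$ is invariant under relabelling. The calculation in (3) then shows that their odds under $U_3$ agree. $\square$

## B Counter Examples: Proof of Theorem 4

**Colourings.** Let $k\ge2$ bound the number of variables in the formulae of $\Phi$, with $k=2$ in the two-variable case. The *colour* of an entity $c$ lists the values of $Q(c)$ and of all auxiliary atoms $S(c,\dots,c)$. Let $q$ be the number of possible colours.

The total weight of the truth assignments with a given colouring is, up to a constant, a product over the entity sets $Y$ with $1\le|Y|\le k$. The factor of $Y$ depends only on the isomorphism type of the coloured, observed structure induced on $Y$.

When all auxiliary predicates are unary, this follows by grouping groundings according to the set of entities they use. In the two-variable case, we also sum out the auxiliary atoms with exactly two distinct arguments. Each of them occurs only in the factor of that pair. Atoms with more distinct arguments occur in no grounding and contribute a constant.

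**The graph.** Put $N=q^{k+1}+1$. The digraph consists of the following parts.

- A directed path $z_1\to\dots\to z_N$, with a loop at each $z_i$.
- For each $i\le N$, a *wire* $w_{i,0}\to\dots\to w_{i,k}$ and an edge $z_i\to w_{i,0}$. The entities $w_{1,l},\dots,w_{N,l}$ form *level* $l$.
- For each $\sigma\in S_N$, a path $g_{\sigma,1}\to\dots\to g_{\sigma,N}$ and the edges $w_{\sigma(j),k}\to g_{\sigma,j}$ for all $j$.
- Two entities $a,b$, with an edge from $g_{\sigma,N}$ to $a$ if $\sigma$ is even and to $b$ if $\sigma$ is odd.

An automorphism preserves the looped path and so fixes every $z_i$. It then fixes every wire. It preserves the set $\{a,b\}$ of sinks, and hence permutes the paths $g_\sigma$. The incoming edges from the wires determine $\sigma$, so each of these paths is fixed. Thus $a$ and $b$ are fixed, and they lie in different orbits.

**The switch.** Add any number of spare entities. In every colouring $\chi$, two wires have identical colour sequences. Let $i<i'$ be the first such pair, and let $\tau$ be the transposition $(i\ i')$.

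Let $\pi$ exchange $a$ with $b$, send $g_{\sigma,j}$ to $g_{\tau\sigma,j}$, and fix all other entities. The colouring $\chi\circ\pi$ has the same wire colours as $\chi$. So $\chi\mapsto\chi\circ\pi$ is an involution on colourings, and it exchanges the values of $Q(a)$ and $Q(b)$. It remains to show that it preserves weight.

For $0\le l\le k$, let $\pi_l$ act as $\pi$ and also exchange $w_{i,l'}$ with $w_{i',l'}$ for every $l'>l$. Since $\tau$ is odd, $\pi_l$ is an automorphism of the observed structure with level $l$ deleted. Since the two wires have the same colours, $\chi\circ\pi_l=\chi\circ\pi$.

Every set $Y$ of at most $k$ entities misses one of the $k+1$ levels. Let $l(Y)$ be the first level it misses. Each $\pi_l$ is an involution that preserves levels, so $Y\mapsto\pi_{l(Y)}(Y)$ is an involution on these sets. Moreover, $\pi_{l(Y)}$ is an isomorphism from $Y$ coloured by $\chi\circ\pi$ to $\pi_{l(Y)}(Y)$ coloured by $\chi$.

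The two colourings thus have the same factors, and hence the same weight. Therefore $Q(a)$ and $Q(b)$ have the same posterior. $\square$
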